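\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\SV}{\mathbb{S}_V}
\newcommand{\DV}{\mathbb{D}_V}
\newcommand{\bd}{\mathbf{d}}

\title{Learning Deep Dissipative Dynamics without Singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study constructs projections that make a neural state-space model dissipative and keep it locally Lipschitz, even where the gradient of the storage function vanishes.
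For a supply rate $w(u,y)=y^\T Qy+2y^\T Su+u^\T Ru$, we prove that a continuous pointwise projection of this kind onto \emph{all} dissipative dynamics exists if and only if $w(u,y)>0$ whenever $u\ne0$ and $Qy+Su=0$.
A direct path is allowed, and $Q$ may be singular or indefinite.
When this condition holds and $Q\preceq0$, the Euclidean nearest point is such a projection.
We also give a parametric family of projections for every nonsingular supply rate, and a closed formula for systems without a direct path.
These results strengthen and correct the projection theorem of Okamoto and Kojima: we show that their projected model can have a continuum of trajectories, and that their projections miss some smooth, reachable, dissipative systems.
Finally, we derive an approximation bound and a second-order dissipative integrator, both valid at equilibria.
\end{abstract}

\section{Introduction}

A dynamical system is dissipative if it never stores more energy than it receives \cite{willems}.
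With state $x$, input $u$, output $y$, storage function $V$, and supply rate $w$, this means
\begin{align}
V(x(t_1))-V(x(t_0))\le\int_{t_0}^{t_1}w(u(s),y(s))\,\mathrm{d}s.\label{eq:diss}
\end{align}
Passivity and input-output stability are special cases.
A learned model that satisfies (\ref{eq:diss}) by construction retains these properties on inputs unlike its training data.

Okamoto and Kojima \cite{OK} obtain such models by projecting arbitrary neural networks onto solutions of the nonlinear Kalman--Yakubovich--Popov (KYP) equations.
Their main theorem treats systems without a direct path from input to output, and their appendix allows a direct path when $Q\prec0$.
They do not construct a projection with a direct path for singular or indefinite $Q$, and they raise the question of an optimal projection.
Moreover, their formulas divide by $\|\nabla V\|^2$, which vanishes at the equilibrium where their simulations start.

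In this study, we ask for a projection that returns a locally Lipschitz model, so that predictions are unique, and that changes no model which is already dissipative with storage function $V$.
Our contributions are the following:
\begin{enumerate}[(i)]
\item We determine exactly which quadratic supply rates admit such a pointwise projection. For those with $Q\preceq0$, the nearest point is one (Theorem~\ref{thm:main}).
\item We extend the construction, with an additional parameter, to every nonsingular supply rate (Theorem~\ref{thm:param}).
\item For nondegenerate $V$, we replace both projection theorems of \cite{OK} by projections that preserve Lipschitz continuity and reach all dissipative dynamics, with no additional condition on the supply rate (Theorem~\ref{thm:closed} and Corollary~\ref{cor:concave}). Examples show that both repairs are needed.
\item We prove an approximation bound and construct a dissipative time discretization (Corollaries~\ref{cor:approx} and~\ref{cor:time}).
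\end{enumerate}

\section{Related Work}

\paragraph{Projection of Neural Dynamics.}
Manek and Kolter \cite{MK} project a vector field onto a half-space defined by a Lyapunov function.
Kojima and Okamoto \cite{KO} project onto the Hamilton--Jacobi inequality in a specially chosen distance, and the appendix of \cite{OK} computes the Euclidean projection for passivity.
Neither of these two results allows a direct path.
Harting et al.\ \cite{harting} point out that division by $\nabla V$ threatens well-posedness.
For autonomous systems, they give a well-posed projection with universal approximation, using a bound on $\|f\|/\|\nabla V\|$.
Our function class and the last term of (\ref{eq:closed}) are input-output counterparts of their bound and their profile function.
Other methods constrain the weights of a particular architecture \cite{xu,ren}.
Port-Hamiltonian representations encode passivity, but can also introduce singularities \cite{karsai}.

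\paragraph{Hard-constrained NN.}
General layers enforce affine, conic, or linear matrix inequality constraints \cite{hardnet,socnet,lminet}.
The principle that a Lipschitz correction preserves approximation power appears in \cite{hardnet,socnet}, and we use it in Corollary~\ref{cor:approx}.
An ODE also needs Lipschitz dependence on the \emph{constraint}, which moves with the state.
This can fail even for strictly feasible quadratic programs; see the discussion of Robinson's example in \cite{mestres}.
Our constraint can lose strict feasibility at equilibria, so we use its symmetries in place of a constraint qualification.

\paragraph{Dissipative Integrators.}
Discrete gradients carry energy relations over to discrete time \cite{mqr}.
Karsai and Schulze \cite{KS} obtain a second-order scheme with an exact power balance for quadratic supply rates.
It requires $Qj+S$ to be square and invertible, and the discrete gradient to be nonzero.

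\section{Background}

We consider the system
\begin{align}
\dot x=f(x)+g(x)u,\qquad y=h(x)+j(x)u,\label{eq:sys}
\end{align}
with $x\in\R^n$, $u\in\R^m$, and $y\in\R^l$.
Let $Z\triangleq\R^n\times\R^{n\times m}\times\R^l\times\R^{l\times m}$, with the Euclidean norm of all entries.
A \emph{dynamics} is a locally Lipschitz map $z=(f,g,h,j):\R^n\to Z$; we use the same letters for its values.
It has a unique maximal trajectory for every initial state and every locally bounded measurable input.
Unless stated otherwise, a storage function $V:\R^n\to\R_{\ge0}$ has a locally Lipschitz gradient.

The supply rate is
\[
w(u,y)=w(\zeta)\triangleq\zeta^\T\Pi\zeta,\qquad \zeta=(y;u),\qquad
\Pi=\Pi^\T=\begin{bmatrix}Q&S\\S^\T&R\end{bmatrix},
\]
where a semicolon denotes vertical stacking.
For $v\in\R^n$ and $z\in Z$, define
\begin{align*}
d_{v,z}(u)&\triangleq w(u,h+ju)-v^\T(f+gu),&
\K(v)&\triangleq\{z: d_{v,z}(u)\ge0\text{ for all }u\},\\
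\Gamma_j&\triangleq(j;I_m),&
\J&\triangleq\{j:\Gamma_j^\T\Pi\Gamma_j\succeq0\}.
\end{align*}
The quadratic part of $d_{v,z}$ shows that $z\in\K(v)$ implies $j\in\J$.

\begin{proposition}[Nonlinear KYP lemma \cite{HM}]
Inequality (\ref{eq:diss}) holds along all trajectories of (\ref{eq:sys}) if and only if $z(x)\in\K(\nabla V(x))$ for all $x$.
Equivalently, there are $q$, $\ell(x)\in\R^q$, and $W(x)\in\R^{q\times m}$ with
\begin{align}
d_{\nabla V(x),z(x)}(u)=\|\ell(x)+W(x)u\|^2.\label{eq:kyp}
\end{align}
One can always take $q=m+1$.
\end{proposition}
\begin{proof}
Differentiate (\ref{eq:diss}) at $t_1=t_0$ for constant inputs, and integrate for the converse.
A nonnegative quadratic polynomial in $u$ is a positive semi-definite form in $(1;u)$, which has a square root.
\end{proof}

Write $P_v^\perp\triangleq I-vv^\T/\|v\|^2$.
For $j\equiv0$, $R\succeq0$, $v=\nabla V(x)$, and $\ell:\R^n\to\R^m$, the projection of \cite[Theorem 6]{OK} is
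\begin{align}
f_\bd=P_v^\perp f+\frac{h^\T Qh-\|\ell\|^2}{\|v\|^2}v,\qquad
g_\bd=P_v^\perp g+\frac{2v(h^\T S-\ell^\T\sqrt R)}{\|v\|^2},\qquad h_\bd=h.\label{eq:OK}
\end{align}
Its output satisfies (\ref{eq:kyp}) with $q=m$ wherever $v\ne0$.
That theorem also asserts that the images cover all dissipative dynamics as $(\ell,V)$ varies.

\section{Method}

\subsection{Regular Projection Framework}

Let $\bar h$ be the orthogonal projection of $h$ onto the range of $[Q\;\,S]$.
Since $\Pi(h-\bar h;0)=0$, the supply rate depends on $h$ only through $\bar h$.
Put $|z|_0\triangleq\|(f;\bar h)\|$ and
\[
\D_c\triangleq\{(v,z):\|v\|\le c,\ \|z\|\le c,\ |z|_0\le c\|v\|\},\qquad \D\triangleq\bigcup_{c>0}\D_c.
\]
Let $\SV$ be the vector space of dynamics with $|z(x)|_0=O(\|\nabla V(x)\|)$ on every compact set.
Let $\DV\subset\SV$ consist of those that are dissipative with storage function $V$.

We call $V$ \emph{nondegenerate} if $V(0)=0$ and, on every compact set, $V(x)\ge\mu\|x\|^2$ and $\|\nabla V(x)\|\ge\mu\|x\|$ for some $\mu>0$.
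Any strongly convex storage function with $V(0)=0$ is nondegenerate.
The bound defining $\SV$ is automatic in the following two situations.

\begin{lemma}\label{lem:class}
If $V$ is nondegenerate, then $\SV$ contains every dynamics with $f(0)=0$ and $h(0)=0$.
If $Q\preceq0$ and $V\in C^2$ has an invertible Hessian at each critical point, then $\DV$ contains every dynamics that is dissipative with storage function $V$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pre}.
\end{proof}

\begin{definition}[Regular layer]
A map $p:\D\to Z$ is a regular layer if:
\begin{enumerate}
\item[(L1)] $p(v,z)\in\K(v)$, and $p(v,z)=z$ whenever $z\in\K(v)$;
\item[(L2)] for each $c$, $p$ is Lipschitz on $\D_c$, and $(v,z)\mapsto(v,p(v,z))$ maps $\D_c$ into some $\D_{c'}$.
\end{enumerate}
\end{definition}

Given a regular layer and \emph{any} storage function, set
\[
(\mathcal P_Vz)(x)\triangleq p(\nabla V(x),z(x)).
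\]
Then $\mathcal P_V$ maps $\SV$ into $\DV$ and fixes every member of $\DV$.
Thus it is idempotent, its image is all of $\DV$, and no network $\ell$ has to be learned.

\begin{definition}[Admissible supply rate]
The supply rate is admissible if $w(u,y)>0$ whenever $u\ne0$ and $Qy+Su=0$.
A null input is a vector $u\ne0$ such that $\Pi(y;u)=0$ for some $y$.
\end{definition}

An admissible supply rate has no null input.
Passivity $u^\T y$, the gain bound $\gamma^2\|u\|^2-\|y\|^2$ with $\gamma>0$, and the mechanical rate $uy_2-cy_2^2$ with $c>0$ used in \cite{OK} are admissible.
So is $u^2+y_1^2-y_2^2$, whose $Q$ is indefinite.
To test the condition, let $\dagger$ denote the pseudoinverse and put
\[
S_0\triangleq(I-QQ^\dagger)S,\qquad U\triangleq\ker S_0,\qquad \Delta\triangleq R-S^\T Q^\dagger S.
\]
Admissibility means that $\Delta$ is positive definite on $U$ (Lemma~\ref{lem:normal}).

\subsection{Nearest Solution of Nonlinear KYP Lemma}

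When $Q\preceq0$, each $d_{v,z}(u)$ is concave in $z$, so $\K(v)$ and $\J$ are closed and convex.
The nearest point is therefore $1$-Lipschitz in $z$.
The difficulty is its dependence on $v$, because the direction $v/\|v\|$ changes arbitrarily fast near $v=0$.

\begin{lemma}[Nearest Solution]\label{lem:near}
Let $Q\preceq0$.
Let $\C\subset\J$ be nonempty, closed, and convex, and assume that $\Pi\Gamma_j$ is injective for every $j\in\C$.
For $(v,z)\in\D$, the set $\K_\C(v)\triangleq\{z'\in\K(v):j'\in\C\}$ has a unique point $p_\C(v,z)$ nearest to $z$, and $p_\C$ satisfies (L2).
\end{lemma}
\begin{proof}
See Appendix~\ref{app:near}.
\end{proof}

The proof maps $\K_\C(v)$ onto $\K_\C(v')$ by an affine bijection that preserves $j$.
This map distorts the metric by $O(\|v-v'\|/\|v'\|)$.
However, the distortion acts only on a part of the residual of size $O(\|v'\|)$, so the singular factor cancels.

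The choice $\C=\J$ allows a general direct path.
The choice $\C=\{0\}$ excludes it, and applies when $R\succeq0$ and $\ker R\cap\ker S=\{0\}$.
Only $h$, $j$, and the components of $f,g$ along $v$ are changed.
Hence $p_\C$ is computed by a convex program with at most $(l+1)(m+1)$ unknowns, independently of $n$.

\subsection{Projection onto Lipschitz Dissipative Dynamics}

\begin{theorem}[Regular Dissipative Projection]\label{thm:main}
Let $n\ge2$. For arbitrary $(Q,S,R)$, the following are equivalent:
\begin{enumerate}[(a)]
\item The supply rate is admissible.
\item A regular layer exists. In particular, $\mathcal P_V$ projects $\SV$ onto $\DV$ for every storage function $V$.
\item For $V=\frac12\|x\|^2$, some map of the form $z(\cdot)\mapsto\pi(\cdot,z(\cdot))$, with $\pi(0,\cdot)$ continuous, sends $\SV$ into $\DV$ and fixes every member of $\DV$.
\end{enumerate}
If (a) holds and $Q\preceq0$, the nearest point $p_\J$ is a regular layer.
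This assertion and (a)$\Rightarrow$(b) also hold for $n=1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For general $Q$, the layer is a nearest point taken after an explicit change of variables.

Admissibility can fail in two ways.
If $\Delta$ is negative somewhere on $U$, then $\J$ is empty or non-contractible.
If $\Delta$ is semi-definite but singular on $U$, there is a null input, and $g(0)$ is subject to a constraint that a pointwise map cannot enforce.
We address the first obstruction with a parameter, in the manner of \cite{OK}.

After an orthogonal change of output coordinates, write $y=(y_1;y_2)$, $Q=\mathrm{diag}(Q_1,Q_2)$, and $S=(S_1;S_2)$, where $Q_1\succ0$ has size $\kappa$ and $Q_2\preceq0$.
Either block may be empty.
Define
\begin{align*}
\alpha(u,y)&\triangleq Q_1^{1/2}y_1+Q_1^{-1/2}S_1u,\\
\mathcal O&\triangleq\{A\in\R^{\kappa\times m}:u^\T\Delta u+\|Au\|^2>0\text{ for all }u\in U\setminus\{0\}\}.
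\end{align*}
The set $\mathcal O$ is open.
Let $\Theta_V$ consist of all locally Lipschitz maps $\theta=(a,A):\R^n\to\R^\kappa\times\mathcal O$ with $a=O(\|\nabla V\|)$ on compact sets.

\begin{theorem}[Parametric Regular Projection]\label{thm:param}
Assume that $w$ has no null input, which holds whenever $\Pi$ is invertible.
For every storage function $V$ and every $\theta\in\Theta_V$, there is a pointwise projection $\mathcal P_{V,\theta}$ of $\SV$ onto
\[
\mathbb D_{V,\theta}\triangleq\big\{z\in\SV: d_{\nabla V,z}(u)\ge\|\sqrt2\,\alpha(u,h+ju)-a-Au\|^2\text{ for all }x,u\big\}.
\]
It is jointly Lipschitz in the values $(v,z,a,A)$ when $(v,z)\in\D_c$, $\|a\|\le c\|v\|$, and $A$ ranges over a compact subset of $\mathcal O$.
Moreover, $\bigcup_{\theta\in\Theta_V}\mathbb D_{V,\theta}=\DV$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:param}.
\end{proof}

For example, the shortage of passivity $u^\T y+\varepsilon\|y\|^2$ with $\varepsilon>0$ is not admissible, but Theorem~\ref{thm:param} applies to it.

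The next two results handle null inputs by letting the projection read one further value, $g(0)$.
Let $\Xi$ and $\Xi_0$ be the orthogonal projections onto $\ker R$ and $\ker R\cap\ker S$, and put $G\triangleq S\Xi$.

\begin{theorem}[Projection without Direct Path]\label{thm:closed}
Let $R\succeq0$, let $Q,S$ be arbitrary, and let $V$ be nondegenerate.
For a locally Lipschitz $\sigma:\R^n\to\R_{\ge0}$ with $\sigma(0)=0$, define
\begin{align}
\begin{aligned}
g_\bd&=g(I-\Xi_0)+P_v^\perp(g-g(0))\Xi_0,\\
h_\bd&=h-(G^\dagger)^\T\big(S^\T h-\tfrac12g^\T v\big),\\
f_\bd&=P_v^\perp f+\frac{h_\bd^\T Qh_\bd-b_\bd^\T R^\dagger b_\bd}{\|v\|^2}v-\sigma\frac{v}{\|v\|},
\end{aligned}\label{eq:closed}
\end{align}
where $v=\nabla V(x)$, $b_\bd=S^\T h_\bd-\frac12g_\bd^\T v$, and terms containing $P_v^\perp$ or $1/\|v\|$ are zero at $x=0$.
This is an idempotent map of $\{z\in\SV:j\equiv0\}$ into itself.
The union of its images over $\sigma$ is exactly $\{z\in\DV:j\equiv0\}$.
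\end{theorem}
\begin{proof}
See Appendix~\ref{app:null}.
\end{proof}

\begin{corollary}[Semi-definite $Q$]\label{cor:concave}
Let $Q\preceq0$, $\J\ne\emptyset$, and let $V$ be nondegenerate.
There is a projection of $\SV$ onto $\DV$ that applies the nearest point of Lemma~\ref{lem:near} to the inputs orthogonal to the null inputs, and an explicit affine map of $g(x)$, $g(0)$, and $j(x)$ to the remaining columns.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:null}.
\end{proof}

The conditions $R\succeq0$ and $\J\ne\emptyset$ are necessary for the respective target sets to be nonempty.

\subsection{Network Model and Loss Function}

An arbitrary network is placed in $\SV$ by clipping.
Let $\mathrm{clip}_c(v,z)$ project $(f;\bar h)$ onto the ball of radius $c\|v\|$ and keep the other components.
This map is $1$-Lipschitz in $z$ and $c$-Lipschitz in $v$.
For a regular layer $p$, the map
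\[
p^c(v,z)\triangleq p(v,\mathrm{clip}_c(v,z))\in\K(v)
\]
is therefore locally Lipschitz on the whole space $\R^n\times Z$.
Like ReLU, it is differentiable almost everywhere.
The map (\ref{eq:closed}) is polynomial in the network outputs.

The loss of \cite{OK} includes the mean squared distance between a dynamics and its projection.
Since $p_\J$ minimizes this distance at each state, it minimizes that term among all maps into $\DV$, for every distribution of states.
It is optimal in the same sense for every $L^r$ norm, $1\le r\le\infty$.

\section{Result}

The results of this section are analytical.
The first two concern the earlier projection (\ref{eq:OK}), and the last two are applications of Theorem~\ref{thm:main}.

\subsection{Non-unique Trajectories}

\begin{proposition}
Let $n=2$, $w=uy$, $V=\frac12\|x\|^2$, and $\ell=0$.
Apply (\ref{eq:OK}) to $f=0$, $g=-e_1$, $h=x_1$.
With $x(0)=0$ and $u\equiv1$, the projected system has an absolutely continuous solution with output $\sin(\omega t)/\omega$ for every $\omega\ne0$, whatever values are assigned to $f_\bd(0)$ and $g_\bd(0)$.
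\end{proposition}
\begin{proof}
Identify $\R^2$ with $\mathbb C$.
For $x\neq0$, we have $f_\bd=0$ and $g_\bd=-e_1+2x_1x/\|x\|^2=x^2/|x|^2$.
The curve
\[
x(t)=\frac{e^{\mathrm i\omega t}-1}{\mathrm i\omega}=\frac{2\sin(\omega t/2)}{\omega}e^{\mathrm i\omega t/2}
\]
satisfies $\dot x=e^{\mathrm i\omega t}=g_\bd(x)$ except at its isolated zeros.
\end{proof}

For the same data and $\sigma=0$, formula (\ref{eq:closed}) returns the linear passive system $\dot x=-e_1u$, $y=-x_1$.

\subsection{Dimension of the KYP Factors}

\begin{proposition}\label{prop:q}
Let $m\ge1$ and $w=\|u\|^2-y^2$.
There is a smooth reachable system with $n=2$ and $j\equiv0$ that is dissipative with storage function $\|x\|^2$, but for which (\ref{eq:kyp}) has no solution with $q\le m$ and any differentiable $V$.
This system is not in the image of (\ref{eq:OK}) for any $(\ell,V)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:results}.
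\end{proof}

Thus the covering assertion of \cite[Theorem 6]{OK} fails, and the smallest $q$ that works for all systems with $m$ inputs is exactly $m+1$.
In (\ref{eq:closed}), the missing component is supplied by $\sigma$.

\subsection{Approximation Error}

\begin{corollary}\label{cor:approx}
Let $w$ be admissible, $z^*\in\mathbb D_{V^*}$, and $\mathcal X\subset\R^n$ compact.
Choose $c$ with $|z^*|_0\le c\|\nabla V^*\|$ on $\mathcal X$.
There is $C$ such that, for every dynamics $z$ and storage function $V$, the model $z_\bd=p^c(\nabla V,z)$ lies in $\DV$ and
\[
\|z_\bd-z^*\|\le C\big(\|z-z^*\|+\|\nabla V-\nabla V^*\|\big)
\]
at every point of $\mathcal X$ where the sum in parentheses is at most $1$.
If $Q\preceq0$, $p=p_\J$, and $V=V^*$, one can take $C=1$.
\end{corollary}
\begin{proof}
On $\mathcal X$ we have $p^c(\nabla V^*,z^*)=z^*$, and $p^c$ is Lipschitz on bounded sets.
In the last case, $p^c(v,\cdot)$ is a composition of two $1$-Lipschitz maps.
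\end{proof}

Any uniform approximation rate for $(z^*,\nabla V^*)$ is therefore inherited by models that are dissipative on all of $\R^n$.
The learned $V$ need not be convex, and its critical points need not coincide with those of $V^*$.

\subsection{Time Discretization}

The Euler method does not preserve (\ref{eq:diss}) in general.
Using the mean value discrete gradient (see \cite{mqr}), define a step $x\mapsto x_+$ of length $\tau$ by
\begin{align}
\begin{aligned}
v_+&=\int_0^1\nabla V(x+s(x_+-x))\,\mathrm ds,&
z_+&=p^c\big(v_+,z(\tfrac{x+x_+}2)\big),\\
x_+&=x+\tau(f_++g_+u),& y&=h_++j_+u.
\end{aligned}\label{eq:scheme}
\end{align}

\begin{corollary}\label{cor:time}
Let $w$ be admissible, $z\in\DV$, and $\mathcal X$ compact.
Choose $c$ with $|z|_0\le c\|\nabla V\|$ within distance $1$ of $\mathcal X$.
There is $\tau_0>0$ such that, for $x\in\mathcal X$, $\|u\|\le c$, and $0<\tau\le\tau_0$, the step (\ref{eq:scheme}) has a unique solution with $\|x_+-x\|\le1$, and
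\[
V(x_+)-V(x)\le\tau w(u,y).
\]
Suppose also that $V\in C^3$ and that a continuous input bounded by $c$ generates a $C^3$ trajectory in the interior of $\mathcal X$ on $[0,T]$.
With the input sampled at interval midpoints, the state error on $[0,T]$ is $O(\tau^2)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:results}.
\end{proof}

Unlike the scheme of \cite{KS}, this step allows $l\ne m$, singular $Qj+S$, and trajectories through critical points of $V$.
In return, it assumes admissibility and $z\in\SV$, and gives an inequality rather than a prescribed power balance.

\section{Conclusion}

We characterized the quadratic supply rates that admit a regular pointwise projection onto all dissipative dynamics, and proved that the nearest point is regular for those with $Q\preceq0$.
Further constructions cover every nonsingular supply rate and, for nondegenerate storage functions, every feasible case with $Q\preceq0$ or $j\equiv0$.

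One case has only a negative answer: a direct path is present, $Q$ has a positive eigenvalue, and a null input exists.
Theorem~\ref{thm:main} excludes a regular layer there, and we have no exact substitute, although Theorem~\ref{thm:param} applies to $w+\varepsilon\|u\|^2$ for all small $\varepsilon>0$.
Our constructions also require a locally Lipschitz $\nabla V$.
We have not run training experiments, and the practical cost of the nearest point remains to be measured.

\appendix

\section{Preliminary Lemmas}\label{app:pre}

\begin{proof}[Proof of Lemma~\ref{lem:class}]
The first claim follows from $|z(x)|_0=O(\|x\|)$.
For the second, it suffices to work near a critical point $x_*$, with Hessian $H$.
Put $v=\nabla V(x)$.
Taking $u=0$ gives $v^\T f\le h^\T Qh\le0$.
Setting $x=x_*+s\xi$ and letting $s\downarrow0$ gives $\xi^\T Hf(x_*)\le0$ for all $\xi$.
Thus $f(x_*)=0$ and $f=O(\|x-x_*\|)=O(\|v\|)$.
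It follows that $h^\T Qh$ and $d_{v,z}(0)$ are $O(\|v\|^2)$, and so $Qh=O(\|v\|)$.
A nonnegative quadratic $d$ with bounded Hessian satisfies $\|\nabla d(0)\|^2=O(d(0))$.
Hence $2(S+Qj)^\T h-g^\T v=O(\|v\|)$.
Therefore $S^\T h=O(\|v\|)$, and $\bar h=O(\|v\|)$.
\end{proof}

Let $P$ be the orthogonal projection onto $U$, and let $\Delta_U$ be $P\Delta P$ regarded as an operator on $U$.
Call $(u,y)$ \emph{stationary} if $Qy+Su=0$.

\begin{lemma}[Normal Form]\label{lem:normal}
There is $j^\circ$ with $Qj^\circ+S=S_0$ such that
\begin{align}
w(u,j^\circ u+\eta)=u^\T P\Delta Pu+2\eta^\T S_0u+\eta^\T Q\eta.\label{eq:normal}
\end{align}
A stationary pair with input $u$ exists exactly when $u\in U$, and then $w=u^\T\Delta u$ at every such pair.
Thus $w$ is admissible if and only if $\Delta_U\succ0$, and $\Delta_U\succeq0$ implies $j^\circ\in\J$.
The null inputs are the nonzero vectors $u\in\ker\Delta_U$, and they satisfy $\Pi\Gamma_{j^\circ}u=0$.
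\end{lemma}
\begin{proof}
Let $J_0^\T=-\frac12(I+P)\Delta S_0^\dagger$ and $j^\circ=-Q^\dagger S+J_0$.
The range of $J_0$ lies in that of $S_0$, which lies in $\ker Q$.
So $Qj^\circ+S=S_0$.
Since $S_0^\dagger S_0=I-P$,
\[
w(u,j^\circ u)=u^\T\Delta u+2u^\T J_0^\T S_0u=u^\T\big(\Delta-(I+P)\Delta(I-P)\big)u=u^\T P\Delta Pu.
\]
Expanding in $\eta$ gives (\ref{eq:normal}).
Stationarity reads $Q\eta+S_0u=0$.
The two terms are orthogonal, so this means $Q\eta=0$ and $u\in U$.
The full gradient of (\ref{eq:normal}) vanishes exactly when, in addition, $P\Delta Pu+S_0^\T\eta=0$.
These terms are also orthogonal, so $\Delta_Uu=0$ is necessary, and it is sufficient with $\eta=0$.
\end{proof}

Split $h=(h_1;h_2)$ and $j=(j_1;j_2)$ like $y$, and put $A_j\triangleq Q_1^{1/2}j_1+Q_1^{-1/2}S_1=Q_1^{1/2}(j_1-j_1^\circ)$.
By (\ref{eq:normal}) and $Q_2\preceq0$,
\begin{align}
0\le w(u,ju)\le u^\T\Delta u+\|A_ju\|^2\qquad(j\in\J,\ u\in U).\label{eq:upper}
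\end{align}
Completing the square in $y_1$ gives
\begin{align}
w(u,y)=\|\alpha(u,y)\|^2+w_2(u,y_2),\qquad \alpha(u,h+ju)=Q_1^{1/2}h_1+A_ju,\label{eq:split}
\end{align}
where $w_2$ has parameters $(Q_2,S_2,R-S_1^\T Q_1^{-1}S_1)$.
The rates $w$ and $w_2$ have the same $U$ and $\Delta$.

\begin{lemma}[Homogeneous Maps]\label{lem:hom}
Let $H(v,\xi)$ be smooth for $v\ne0$ and positively homogeneous of degree one in $(v,\xi)$, with $H(0,0)=0$.
Then $H$ is Lipschitz on each cone $\{\|\xi\|\le c\|v\|\}$.
\end{lemma}
\begin{proof}
Multiply $H$ by $\chi(\|\xi\|^2/\|v\|^2)$, where $\chi$ is smooth, compactly supported, and equal to $1$ on $[0,c^2]$.
Extend the product by zero at $v=0$.
It is continuous, and smooth away from the origin.
Its derivative is homogeneous of degree zero, hence bounded.
\end{proof}

\section{Proof of Nearest Solution}\label{app:near}

Fix $c$. Below, $C$ denotes constants depending only on $c$, $\Pi$, $\C$, and the dimensions.
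By injectivity and compactness, for $j$ in a bounded subset of $\C$ and $b\in\R^m$ there is $t=(t_y;t_u)$ with
\begin{align}
2\Gamma_j^\T\Pi t=b,\qquad\|t\|\le C\|b\|.\label{eq:t}
\end{align}

\paragraph{Step 1: Size of the correction.}
Let $(v,z)\in\D_c$.
Let $\hat j$ be the point of $\C$ nearest to $j$, and put $\hat z=(f,g,h,\hat j)$.
Solve (\ref{eq:t}) for $\hat j$ and $b=g^\T v$, and define
\[
z^\circ=\Big(-gt_u+\frac{w(t)}{\|v\|^2}v,\ \ g,\ \ h-\bar h+t_y-\hat jt_u,\ \ \hat j\Big).
\]
If $v=0$, then $t=0$ and the fraction is omitted.
Substitution gives $d_{v,z^\circ}(u+t_u)=u^\T\Gamma_{\hat j}^\T\Pi\Gamma_{\hat j}u\ge0$.
So $z^\circ\in\K_\C(v)$, and the nearest point $p=p_\C(v,z)$ exists and is unique.
Also $\|z^\circ-\hat z\|\le C\|v\|$.

The point $\hat z$ is the projection of $z$ onto the convex set $\{z':j'\in\C\}$, which contains $p$.
Moreover, $z^\circ-\hat z$ is orthogonal to $\hat z-z$.
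Hence
\[
\|p-\hat z\|^2+\|\hat z-z\|^2\le\|p-z\|^2\le\|z^\circ-z\|^2=\|z^\circ-\hat z\|^2+\|\hat z-z\|^2,
\]
and therefore
\begin{align}
\|p_\C(v,z)-\hat z\|\le C\|v\|.\label{eq:small}
\end{align}
In particular, $\|p\|\le C$ and $|p|_0\le C\|v\|$, which is the second part of (L2).

\paragraph{Step 2: Reduction.}
Let $(v,z),(v',z')\in\D_c$ with $r\triangleq\|v'\|\ge\|v\|$, and put $\delta\triangleq\|v-v'\|$.
Then $(v',z)\in\D_c$, and $\|p_\C(v',z')-p_\C(v',z)\|\le\|z'-z\|$.
With $p=p_\C(v,z)$ and $p'=p_\C(v',z)$, it remains to prove $\|p'-p\|\le C\delta$.
Let $\varepsilon\in(0,1)$ be a constant chosen below.
If $\delta\ge\varepsilon r$, then (\ref{eq:small}) gives $\|p'-p\|\le2Cr\le2C\delta/\varepsilon$.
We may thus assume $\delta<\varepsilon r$.

\paragraph{Step 3: Transport of the constraint.}
Write $p=(f_p,g_p,h_p,j_p)$.
Choose a new $t$ by solving (\ref{eq:t}) for $j_p$ and $b=g_p^\T(v'-v)$, so that $\|t\|\le C\delta$.
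Define an affine map $\mathcal T:Z\to Z$, $(f,g,h,j)\mapsto(\tilde f,\tilde g,\tilde h,j)$, by
\begin{align*}
\tilde h&=h+t_y-jt_u,\\
\tilde g&=g+\frac{v'}{r^2}\big[(v-v')^\T g+2t^\T\Pi\Gamma_j\big],\\
\tilde f&=f-\tilde gt_u+\frac{v'}{r^2}\big[(v-v')^\T f+2t^\T\Pi(h;0)+w(t)\big].
\end{align*}
The shift by $t$ is modeled on the classical Eichler transvections of a quadratic form.
For $\zeta=(h+ju;u)$, we have $(\tilde h+j(u+t_u);u+t_u)=\zeta+t$ and
\[
(v')^\T\big(\tilde f+\tilde g(u+t_u)\big)=v^\T(f+gu)+2t^\T\Pi\zeta+w(t).
\]
Thus $d_{v',\mathcal Tk}(u+t_u)=d_{v,k}(u)$ for all $k\in Z$ and all $u$.

Write the linear part of $\mathcal T$ as $I+E$.
Since $\delta<r\le c$, the formulas give $\|E\|\le C\delta/r$ in operator norm, with $C$ independent of $\varepsilon$.
Choose $\varepsilon$ so that $\|E\|\le\frac12$.
Then $\mathcal T$ is bijective, and $\mathcal T\K_\C(v)=\K_\C(v')$.

At the point $p$, the bracket in $\tilde g$ vanishes by the choice of $t$.
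The bracket in $\tilde f$ is $O(\delta r)$, because $|p|_0\le Cr$.
Consequently $\|\mathcal Tp-p\|\le C\delta$.

\paragraph{Step 4: Transport of the normal vector.}
Let $\nu=z-p$ and $\nu'=(I+E^\T)^{-1}\nu$.
For $k\in\K_\C(v)$,
\[
\langle\nu',\mathcal Tk-\mathcal Tp\rangle=\langle\nu,k-p\rangle\le0.
\]
So $\mathcal Tp$ is the point of $\K_\C(v')$ nearest to $\mathcal Tp+\nu'$.
Since $p'$ is the point nearest to $p+\nu$,
\[
\|p'-p\|\le\|p'-\mathcal Tp\|+\|\mathcal Tp-p\|\le2\|\mathcal Tp-p\|+\|\nu-\nu'\|.
\]
Every vector in the range of $E$ has zero $j$-component, while $z-\hat z$ has only a $j$-component.
Hence $E^\T\nu=E^\T(\hat z-p)$, and (\ref{eq:small}) gives
\[
\|\nu-\nu'\|=\|(I+E^\T)^{-1}E^\T\nu\|\le2\|E\|\,\|\hat z-p\|\le C\delta.
\]
This proves Lemma~\ref{lem:near}.\hfill$\Box$

\section{Projection for a Shifted Supply Rate}

If $w$ is admissible and $Q\preceq0$, then $\J\ne\emptyset$ by Lemma~\ref{lem:normal}, and every $\Pi\Gamma_j$ is injective because there is no null input.
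So $p_\J$ is a regular layer by Lemma~\ref{lem:near}.
The next lemma reduces the other cases to this one. The output dimension may be zero.

\begin{lemma}\label{lem:shift}
Let $\hat w$ be a supply rate with $\hat Q\preceq0$, and define $\hat d$ and $\D_c$ using $\hat w$.
Let $\hat{\mathcal O}$ be the open set of $A\in\R^{\kappa\times m}$ for which $\hat w+\|Au\|^2$ is admissible.
There is a map $\hat p(v,z,a,A)$ that satisfies (L1) for the set
\[
\{z:\hat d_{v,z}(u)+\|a+Au\|^2\ge0\text{ for all }u\}.
\]
It satisfies (L2), jointly in its four arguments, when $(v,z)\in\D_c$, $\|a\|\le c\|v\|$, and $A$ ranges over a compact subset of $\hat{\mathcal O}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:normal}, $w_0=\hat w+\rho\|u\|^2$ is admissible for some $\rho$.
Let $\Pi_0$, $d^0$, and $p_0$ be its matrix, its residual, and its nearest point layer.
As there is no null input, some $N=(N_y;\Omega)$ solves $\Pi_0N=(0;I_m)$.
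Then $\Omega=N^\T\Pi_0N$.
Every $N\xi$ is stationary, so $\Omega\succeq0$.

Put $F=\Omega^{1/2}$ and $M=A^\T A-\rho I$.
Evaluating the admissible rate $w_0+u^\T Mu$ at $N\xi$ gives $(F\xi)^\T(I+FMF)F\xi>0$ whenever $F\xi\neq0$.
Since $I+FMF$ is the identity on $\ker F$, it is positive definite.
Define
\[
H=(I+FMF)^{1/2},\qquad X=\tfrac12M-\tfrac12MF(I+H)^{-2}FM,\qquad L=I+\Omega X.
\]
From $FMF=H^2-I$ we obtain $FX=(I+H)^{-1}FM$.
Therefore
\[
2X+X\Omega X=M,\qquad\det L=\det(I+FXF)=\det H>0.
\]
Put $\xi_0=L^{-\T}A^\T a$ and $\gamma=\|a\|^2-\xi_0^\T\Omega\xi_0$.
For $\zeta=(y;u)$ and $\xi=Xu+\xi_0$,
\begin{align}
w_0(\zeta+N\xi)=w_0(\zeta)+2u^\T\xi+\xi^\T\Omega\xi=\hat w(\zeta)+\|a+Au\|^2-\gamma.\label{eq:shift}
\end{align}
For fixed $(v,a,A)$, define the affine bijection $\Psi z=(\tilde f,\tilde g,\tilde h,\tilde j)$ by
\begin{align*}
\tilde g&=gL^{-1},&\tilde f&=f-\tilde g\Omega\xi_0-\gamma v/\|v\|^2,\\
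\tilde j&=(j+N_yX)L^{-1},&\tilde h&=h+(N_y-\tilde j\Omega)\xi_0.
\end{align*}
At $v=0$ we have $a=0$, so $\gamma=0$ and the fraction is omitted.
With $\tilde u=Lu+\Omega\xi_0=u+\Omega\xi$, we have
\[
\tilde h+\tilde j\tilde u=h+ju+N_y\xi,\qquad v^\T(\tilde f+\tilde g\tilde u)=v^\T(f+gu)-\gamma.
\]
By (\ref{eq:shift}), $d^0_{v,\Psi z}(\tilde u)=\hat d_{v,z}(u)+\|a+Au\|^2$.
Since $u\mapsto\tilde u$ is bijective, $\hat p\triangleq\Psi^{-1}p_0(v,\Psi z)$ satisfies (L1).

The matrices $X$, $L$, and $L^{-1}$ are smooth in $A\in\hat{\mathcal O}$.
On the stated sets, $\xi_0$ is thus Lipschitz and $O(\|v\|)$.
Lemma~\ref{lem:hom}, applied to $(v,(a;\xi_0))$, shows the same for $\gamma v/\|v\|^2$.
Hence $\Psi$ and $\Psi^{-1}$ are bounded and jointly Lipschitz on these sets, and change $f,h$ by $O(\|v\|)$.
Property (L2) follows by composition.
\end{proof}

\section{Proof of Regular Dissipative Projection}\label{app:main}

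The assertion about $p_\J$ was proved just before Lemma~\ref{lem:shift}.

\paragraph{(a)$\Rightarrow$(b).}
The rate $w_2$ in (\ref{eq:split}) is admissible, and so is $w_2+\|Au\|^2$ for every $A$.
Keep $(h_1,j_1)$ unchanged.
Apply Lemma~\ref{lem:shift} to $(f,g,h_2,j_2)$ with $\hat w=w_2$, $a=Q_1^{1/2}h_1$, and $A=A_j$.
Property (L1) follows from (\ref{eq:split}).
Property (L2) follows from the lemma, since $\bar h=(h_1;\bar h_2)$.

\paragraph{(b)$\Rightarrow$(c).}
Take $\pi=p$.

\paragraph{(c)$\Rightarrow$(a), negative eigenvalues.}
The constant dynamics $(0,0,0,j)$ lies in $\SV$, and lies in $\DV$ exactly when $j\in\J$.
The last component of $\pi(0,(0,0,0,j))$ is therefore a continuous retraction of $\R^{l\times m}$ onto $\J$.
So $\J$ is nonempty and contractible.

Suppose that $\Delta_U$ has $k\ge1$ negative eigenvalues, with orthonormal eigenvectors forming $B\in\R^{m\times k}$.
By (\ref{eq:upper}), $A_jB$ is injective for $j\in\J$.
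Thus
\[
\varphi(j)=A_jB\,(B^\T A_j^\T A_jB)^{-1/2}
\]
maps $\J$ continuously into the Stiefel manifold $\mathrm{St}=\{F\in\R^{\kappa\times k}:F^\T F=I\}$.
For $F\in\mathrm{St}$, let $\psi(F)=j^\circ+(\lambda Q_1^{-1/2}FB^\T;0)$, where $\lambda=\|\Delta\|^{1/2}$.
By (\ref{eq:normal}),
\[
w(u,\psi(F)u)=u^\T P\Delta Pu+\lambda^2\|B^\T u\|^2\ge0.
\]
Hence $\psi(F)\in\J$, and $\varphi(\psi(F))=F$.
The identity of $\mathrm{St}$ factors through a contractible space, so $\mathrm{St}$ is contractible.
However, it is a compact manifold without boundary and has at least two points, $\pm F$.
It is therefore disconnected, or has nonzero mod $2$ homology in its positive top dimension.
This contradiction proves $\Delta_U\succeq0$, and so $j^\circ\in\J$.

\paragraph{(c)$\Rightarrow$(a), zero eigenvalues.}
Suppose that $\ker\Delta_U$ contains a unit vector $u_0$, and let $z^0=(0,e_1u_0^\T,0,j^\circ)$.
For $s>0$, the dynamics
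\[
x\mapsto\big(0,\ s^{-1}(x_2e_1-x_1e_2)u_0^\T,\ 0,\ j^\circ\big)
\]
lies in $\DV$ and equals $z^0$ at $se_2$.
Hence $\pi(se_2,z^0)=z^0$.
The projection $z(x)=\pi(x,z^0)$ of the constant dynamics $z^0$ is locally Lipschitz, so $z(0)=z^0$.
Its dissipativity and (\ref{eq:normal}) give
\[
x^\T(f+gu_0)\le\eta^\T Q\eta,\qquad\eta=h+(j-j^\circ)u_0=O(\|x\|).
\]
At $x=se_1$, the left side is $s+O(s^2)$ and the right side is $O(s^2)$.
This is impossible for small $s>0$.
Thus $\Delta_U\succ0$, and Theorem~\ref{thm:main} follows.\hfill$\Box$

\section{Proof of Parametric Regular Projection}\label{app:param}

Put $\vartheta=a+Au$ and $y_1'=\alpha-\sqrt2\,\vartheta$.
By (\ref{eq:split}),
\[
w-\|\sqrt2\,\alpha-\vartheta\|^2=\hat w(u,(y_1';y_2))+\|\vartheta\|^2,\qquad\hat w\triangleq w_2(u,y_2)-\|y_1'\|^2.
\]
The rate $\hat w$ has $\hat Q\preceq0$ and the same $U,\Delta$ as $w$, so $\hat{\mathcal O}=\mathcal O$.
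Replace $(h_1,j_1)$ by $(Q_1^{1/2}h_1-\sqrt2a,\ A_j-\sqrt2A)$, apply Lemma~\ref{lem:shift}, and undo the replacement.
The replacement and its inverse are affine in $(z,a,A)$ and preserve the bound $|z|_0=O(\|v\|)$.
This gives the projection onto $\mathbb D_{V,\theta}\subset\DV$ and its Lipschitz property.

For $z\in\DV$, take $\theta=(\sqrt2Q_1^{1/2}h_1,\sqrt2A_j)$.
The squared term in the definition of $\mathbb D_{V,\theta}$ then vanishes, so it remains to check $\sqrt2A_j\in\mathcal O$.
By (\ref{eq:upper}), the form $u^\T\Delta u+\|A_ju\|^2$ is nonnegative on $U$.
If $u\in U$ and $u^\T\Delta u+2\|A_ju\|^2=0$, then $A_ju=0$ and $u$ lies in the kernel of that form.
Hence $\Delta_Uu=0$.
There is no null input, so $u=0$ by Lemma~\ref{lem:normal}.\hfill$\Box$

\section{Proof of Projections with Null Inputs}\label{app:null}

Let $V$ be nondegenerate. For a locally Lipschitz vector field $F$,
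\begin{align}
\nabla V^\T F\equiv0\quad\Longrightarrow\quad F(0)=0.\label{eq:tangent}
\end{align}
Indeed, with $e=F(0)$, we have $e^\T\nabla V(se)=(e-F(se))^\T\nabla V(se)=O(s^2)$.
So $\mu s^2\|e\|^2\le V(se)=O(s^3)$, and $e=0$.

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Put $b=S^\T h-\frac12g^\T v$.
The maps $f$, $\bar h$, $b$, $\sigma$, and $g-g(0)$ are locally Lipschitz and $O(\|v\|)$ on compact sets.
By Lemma~\ref{lem:hom}, $g_\bd$ is locally Lipschitz.
So are $h_\bd$ and $b_\bd$, and both $\bar h_\bd$ and $b_\bd$ are $O(\|v\|)$.
Lemma~\ref{lem:hom} then shows that $f_\bd$ is locally Lipschitz and $O(\|v\|)$.
Thus the output lies in $\SV$.

For $j=0$, we have $d_{v,z}(u)=h^\T Qh-v^\T f+2b^\T u+u^\T Ru$.
This is nonnegative for all $u$ exactly when
\[
\Xi b=0,\qquad\varrho\triangleq h^\T Qh-v^\T f-b^\T R^\dagger b\ge0.
\]
Let $\mathbb E_\sigma$ be the set of $z\in\SV$ with $j\equiv0$, $\Xi b\equiv0$, and $\varrho\equiv\sigma\|v\|$.
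Then $\mathbb E_\sigma\subset\DV$.

We first show that (\ref{eq:closed}) maps into $\mathbb E_\sigma$.
We have the orthogonal decomposition $\Xi=\Xi_0+G^\dagger G$, and $G^\dagger GS^\T=G^\T$.
Since $S\Xi_0=0$ and $v^\T g_\bd\Xi_0=0$, we get $\Xi_0b_\bd=0$.
Since $(g_\bd-g)G^\dagger G=0$, we also get
\[
G^\dagger Gb_\bd=G^\dagger Gb-G^\T(G^\dagger)^\T b=0.
\]
Multiplying the formula for $f_\bd$ by $v^\T$ gives $\varrho_\bd=\sigma\|v\|$.

Next, let $z\in\mathbb E_\sigma$.
Then $v^\T g\Xi_0\equiv0$, so $g(0)\Xi_0=0$ by (\ref{eq:tangent}), and $g_\bd=g$.
Also $(G^\dagger)^\T b=(G^\dagger)^\T G^\dagger Gb=0$, so $h_\bd=h$.
The identity $\varrho=\sigma\|v\|$ now gives $f_\bd=f$.
Hence the map is idempotent with image $\mathbb E_\sigma$.

Finally, let $z\in\DV$ with $j\equiv0$.
The function $\sigma=\varrho/\|v\|$, with $\sigma(0)=0$, is nonnegative.
It is locally Lipschitz by Lemma~\ref{lem:hom}, applied to $(v,(f;\bar h;b))$.
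So $z\in\mathbb E_\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:concave}]
Here $\kappa=0$, so (\ref{eq:upper}) gives $\Delta_U\succeq0$.
Split $u=u'+u''$, with $u''\in\ker\Delta_U$ and $u'$ orthogonal to it.
Split the columns of $g$, $j$, and $S$ accordingly.
Let $w'$ be the restriction of $w$ to the inputs $u'$.
By Lemma~\ref{lem:normal}, $w'$ is admissible and $w(u,y)=w'(u',y-j^\circ u'')$.
Also $Su''=-Qj^\circ u''$, so $w$ and $w'$ define the same $\bar h$.
With $Y=j''-(j^\circ)''$,
\[
d_{v,z}(u)=w'(u',h+j'u'+Yu'')-v^\T(f+g'u'+g''u'').
\]
If this is nonnegative, its quadratic part in $u''$ forces $QY=0$.
It is then affine in $u''$, so the slope $2Y^\T S'u'-(g'')^\T v$ vanishes for every $u'$.
Therefore $z\in\K(v)$ exactly when $\bar Y=0$, $v^\T g''=0$, and $(f,g',h,j')$ satisfies the constraint for $w'$.
Here the bar acts on each column.

Apply the nearest point layer of $w'$ to $(f,g',h,j')$, replace $Y$ by $Y-\bar Y$, and replace $g''$ by $P_v^\perp(g''-g''(0))$, taken as zero at $x=0$.
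The result lies in $\DV$ by Lemmas~\ref{lem:near} and~\ref{lem:hom}.
Every member of $\DV$ is fixed, by (\ref{eq:tangent}).
\end{proof}

\section{Detail of Results}\label{app:results}

\begin{proof}[Proof of Proposition~\ref{prop:q}]
Let $B$ be the open disc of radius $\frac12$ about $(1,0)$.
Let $\beta:\R^2\to[0,\frac14]$ be smooth and positive exactly on $B$.
Define
\begin{gather*}
\chi=\frac1{(1+x_1^2)^2(1+x_2^2)},\qquad F=\tfrac12x_1^2\chi\cdot(-x_2;\,x_1-1),\\
f=F-x_1e_1,\qquad gu=u_1e_1,\qquad h=x_1\sqrt{1+x_2\chi-\beta}.
\end{gather*}
The radicand is at least $\frac14$, so the system is smooth, with $f(0)=0$ and $h(0)=0$.
The input can make $x_1$ follow any piecewise smooth path, and
\[
\frac{\mathrm d}{\mathrm dt}\Big(x_2+\frac{x_2^3}3\Big)=\frac{x_1^2(x_1-1)}{2(1+x_1^2)^2}.
\]
To reach a given state from $0$, move $x_1$ through $-1$ and $2$ to its target value.
The right side has opposite signs at these two points, so pausing at one of them adjusts the final $x_2$ to any value.
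Thus the system is reachable.

For $V=\|x\|^2$, the identity $2x^\T F=-x_1^2x_2\chi$ gives
\[
d_{2x,z(x)}(u)=(u_1-x_1)^2+\sum_{i\ge2}u_i^2+x_1^2\beta\ge0,
\]
so the system is dissipative.

Now suppose that (\ref{eq:kyp}) holds on $\overline B$ for a differentiable $V$ and $q\le m$.
Since $W^\T W=I_m$, the matrix $W$ is square and invertible.
Hence $\min_ud_{\nabla V,z}(u)=0$, which is the Hamilton--Jacobi equation $\nabla V^\T f+h^2+\frac14(\partial_1V)^2=0$.
For $\phi=V-\|x\|^2$, it becomes
\[
\nabla\phi^\T F+\tfrac14(\partial_1\phi)^2=x_1^2\beta.
\]
On the circle $\partial B$, the field $F$ is tangent and nonzero, and $\nabla\phi^\T F\le0$.
So $\phi$ is monotone around the circle, hence constant on it.
It follows that $\phi$ has a local extremum in $B$.
At that point the left side vanishes and the right side is positive, a contradiction.

An image of (\ref{eq:OK}) satisfies (\ref{eq:kyp}) with $q=m$ wherever the formula is defined.
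No convention at critical points helps: if $\nabla V$ vanished at a point of $\overline B$, then $d_{\nabla V,z}(0)=-h^2<0$ there, and $V$ would not certify dissipativity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
The increment $\Phi(x,x_+,u)=f_++g_+u$ is bounded and Lipschitz on bounded sets, because $p^c$, $z$, and $\nabla V$ are.
For small $\tau$, uniformly in $x$ and $u$, the map $x_+\mapsto x+\tau\Phi$ is thus a contraction of the closed unit ball about $x$.
Since $z_+\in\K(v_+)$,
\[
V(x_+)-V(x)=v_+^\T(x_+-x)=\tau v_+^\T(f_++g_+u)\le\tau w(u,y).
\]
Put $x_{1/2}=(x+x_+)/2$.
If $V\in C^3$, then $v_+=\nabla V(x_{1/2})+O(\|x_+-x\|^2)$.
As $p^c(\nabla V(x_{1/2}),z(x_{1/2}))=z(x_{1/2})$, the Lipschitz property in $v$ gives
\[
\Phi(x,x_+,u)=f(x_{1/2})+g(x_{1/2})u+O(\|x_+-x\|^2).
\]
A $C^3$ trajectory satisfies $x(t+\tau)-x(t)=\tau\dot x(t+\frac\tau2)+O(\tau^3)$ and $\frac12(x(t)+x(t+\tau))=x(t+\frac\tau2)+O(\tau^2)$.
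It therefore satisfies (\ref{eq:scheme}) up to $O(\tau^3)$.
The norms $e_k$ of the state errors obey $e_{k+1}\le e_k+C\tau(e_k+e_{k+1})+C\tau^3$, with $e_0=0$.
The discrete Gr\"onwall inequality gives $e_k=O(\tau^2)$ for $k\tau\le T$, and by induction this bound keeps the iterates in $\mathcal X$ for small $\tau$.
\end{proof}

\end{document}
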